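# Reward-Directed Diffusion Beyond Data Coverage: Polynomial-Sample Extrapolation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-directed generation asks for samples that are better than the training data. In dimension $d$, a reward that adds over coordinates ranges over an interval of order $d$, while the best of $n$ weakly dependent data vectors gains only $O(\sqrt{d\log n})$. We show that a diffusion model can gain order $d$ with polynomially many samples and polynomial time. It generates the reward-conditioned distribution, to any fixed Wasserstein error per coordinate, at targets of probability $e^{-\Omega(d)}$. We assume no parametric model and no coverage. The structural assumption is sector stability, a Lee–Yang form of the absence of phase transitions, and the data may lie in an unknown subspace. We also determine how far extrapolation can go. With $d^\gamma$ samples and stability angle $\alpha=\pi/2\ell$, for an integer $\ell$, the reachable tilt strength is $(2\alpha/\pi+o(1))\log\gamma$. The minimax error for the mean at strength $B$ is $\tanh(\pi B/4\alpha)^{(1+o(1))\gamma}$. Under weak dependence alone, exponentially many samples are necessary.

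## 1 Introduction

A generative model used for design is valuable when its outputs improve on its training set. Yuan, Huang, Ni, Chen and Wang [1] formalized this task. A learner has many unlabeled points and a few noisy reward labels. Given a target $a$, it must generate from $P(x\mid y=a)$. The outputs should respect the structure of the data, although a high target moves them away from the data.

For Gaussian latent variables, [1] obtains polynomial bounds. For general latent variables in dimension $d$, its bound contains a distribution-shift coefficient multiplied by $n^{-2/(3(d+6))}$. This leaves open the regime in which generation is most useful. Suppose the reward is a sum of $d$ bounded, weakly dependent terms. Improving a constant fraction of the terms has probability $e^{-\Omega(d)}$, so no data set of polynomial size contains a point that resembles the target. We ask:

*Without a parametric model, can polynomially many samples teach a diffusion model to generate at exponentially rare reward levels? If so, how far can it go?*

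**Our Approach.** The denoiser of the reward-tilted empirical distribution is a softmax average of training points. In high dimension this average collapses onto a few points. Insert an inverse temperature $\lambda$ into the softmax. For $|\lambda|\lesssim d^{-1/2}$ the empirical average is accurate, but we need its population value at $\lambda=1$. If the partition function has no zeros near the real axis, analytic continuation connects the two. We replace the softmax weights by signed weights that perform this continuation to order $k$. Each order reduces the bias by a constant factor and costs a factor $O(d)$ in samples. This exchange rate is optimal.

**Contributions.**

1). The signed weights estimate the reward-conditioned denoiser uniformly, including at inputs that are exponentially unlikely under the data. The bound has no distribution-shift coefficient (Theorem 1).

2). The resulting sampler generates $P(x\mid y=a)$ at exponentially rare targets, with samples and time polynomial in $d$ (Theorem 2). The guarantee extends to an unknown latent subspace (Theorem 3).

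3). Lower bounds match the estimation rate and the reachable reward strength (Theorem 4). Dobrushin's condition cannot replace our assumption (Theorem 5).

4). The method handles arbitrary rewards when no phase transition separates the data from the target (Theorem 6).

## 2 Related Work

**Theory of Reward-Directed Diffusion.** Fu et al. [2] give nonparametric rates for conditional diffusion. Their reward guarantees retain a distribution-shift factor and require sample sizes exponential in the dimension. Guo et al. [3] analyze guidance with linear scores. Mandal et al. [4] train on exponentially reweighted samples. Such reweighting needs a sample size exponential in the KL divergence of the target [5], which here is $\Omega(d)$. Moitra, Risteski and Rohatgi [6] sample linear tilts efficiently from exact scores, and leave the effect of score errors open. In parametric graphical models, one can extrapolate by learning the parameters [7].

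**Zeros of Partition Functions.** Continuing a Taylor series through a zero-free region is Barvinok's method [8] for approximating the partition function of a known model. Sector stability and its use to bound correlations are due to Alimohammadi et al. [9]. Our Lemma 1 adapts that idea to general alphabets. Physicists have used measured cumulants to locate Lee–Yang zeros [10]. We combine continuation with sampling error and diffusion, and determine its statistical cost in high dimension.

**Extrapolation and Localization.** Signed, resummed series are used to predict unseen species [11]. Trefethen [12] quantifies the instability of continuation along a strip. Our lower bound uses the duality between moment matching and polynomial approximation [13]. Matching moments is known to make Poisson binomial laws close [14]. Our analysis of the sampler follows algorithmic stochastic localization [15]; see also [16].

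## 3 Reward-Directed Generation via Analytic Continuation

**Notation.** A function $u$ on $[0,1]^d$ is *additive* if $u(z)=\sum_i u_i(z_i)$ with real, bounded, Borel $u_i$. Writing $\operatorname{osc}=\sup-\inf$, set
$$\|u\|=\max_i\operatorname{osc}(u_i),\qquad \|u\|_2^2=\sum_i\operatorname{osc}(u_i)^2 .$$
We call $\|u\|$ the *strength* of $u$. The tilt of $P$ by a bounded function $u$ is $P_u\propto e^uP$, with expectation $\mathbb E_u$. The Euclidean norm is $|\cdot|$, and $W_2$ is its quadratic Wasserstein distance. The per-coordinate distance is $\bar W(Q,Q')=\inf\mathbb E|Z-Z'|_1/d$, with the infimum over couplings. Constants $C$ are universal unless stated otherwise.

### 3.1 Problem Setup

As in [1], data have the form $x=Az$, where $A\in\mathbb R^{D\times d}$ has orthonormal columns. The latent variable $z\in[0,1]^d$ has unknown law $P$. We identify laws and functions of $z$ with those of $x$.

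We observe $n_1$ independent unlabeled points $x^{1},\dots,x^{n_1}$ and $n_2$ independent labeled pairs. The labels are
$$y=f^*(z)+\mathsf N(0,\sigma^2),\qquad 0<\sigma\le1 .$$
The goal is to sample from $P^a=P(\cdot\mid y=a)$.

We measure the difficulty of a target by the tilt needed to reach it. The function $\mu(\beta)=\mathbb E_{\beta f^*}f^*$ is continuous and nondecreasing. A target $a$ *has strength at most $B$* if $a=\mu(\beta)$ for some $\beta\in[0,B]$.

### 3.2 Continued Weights

Let $\alpha$ be the constant in Assumption 1 below. Fix $S>0$, an integer $k\ge1$ and $\eta\in(0,1)$. Put
$$\rho=\tanh\frac{\pi S}{4\alpha},\qquad \psi(w)=\frac{4\alpha}{\pi S}\operatorname{artanh}w,\qquad \tau=\rho^{1-\eta}.$$
The map $\psi$ sends the unit disc onto the strip $|\operatorname{Im}\lambda|<\alpha/S$, with $\psi(0)=0$ and $\psi(\rho)=1$. For $F$ holomorphic near $0$, define
$$\frac{1-\rho^2}{1-w^2}F(\psi(w))=\sum_{j\ge0}c_jw^j,\qquad \operatorname{Ext}[F]=\sum_{j<k}\big(1-\tau^{2(k-j)}\big)c_j\rho^j .$$
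Thus $\operatorname{Ext}[F]$ is a linear prediction of $F(1)$ from the first $k$ Taylor coefficients of $F$. The *continued weights* are
$$\omega_l(u)=\operatorname{Ext}\left[\lambda\mapsto\frac{e^{\lambda u(x^l)}}{\sum_{j}e^{\lambda u(x^j)}}\right].$$
Given the values $u(x^l)$, computing all weights takes $O(n_1k)+\operatorname{poly}(k)$ arithmetic operations.

### 3.3 Meta Algorithm

**Algorithm 1.** The inputs are the two data sets, a target $a$, a feature map $\Phi$, and parameters $B,\xi,T,h$.

1. **Reward learning.** Fit a linear $\hat f$ by minimum-norm least squares. If $f^*$ is known, set $\hat f=f^*$.
2. **Calibration.** On a grid of mesh at most $\xi$ in $[0,B]$, choose $\hat\beta$ to minimize $\big|\sum_l\omega_l(\hat\beta\hat f)\hat f(x^l)-a\big|$.
3. **Conditional denoiser.** Define
$$\hat m(v,t)=\sum_l\omega_l\Big(\hat\beta\hat f+\langle v,\Phi\rangle-\tfrac t2|\Phi|^2\Big)\Phi(x^l).$$
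4. **Generation.** Start at $\hat V_0=0$ and iterate $\hat V_{t+h}=\hat V_t+h\,\hat m(\operatorname{clip}\hat V_t,t)+\sqrt h\,g_t$ until time $T$. Decode $\hat V_T$.

Step 4 discretizes the backward diffusion in its stochastic localization parametrization (Appendix A.1). We write $\hat P^a$ for the law of the output given the training data. There are two versions.

**Version I: known coordinates, $A=I$.** Split $[0,1]$ into $q$ equal bins, and let $\Phi(z)\in\{0,1\}^{qd}$ be the one-hot encoding of the bins. The $g_t$ are standard Gaussian, and $\operatorname{clip}$ truncates each entry to $[-M,M]$. For each coordinate, the decoder returns the midpoint of the bin with the largest entry.

**Version II: unknown $A$.** Take $\Phi(x)=x$, do not clip, and return $\hat V_T/T$. Theorem 3 specifies the noise.

## 4 Main Theory

**Assumption 1 (Sector stability).** For some $\alpha\in(0,\pi/2]$,
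$$\mathbb E_P\exp(u+\mathrm iu')\ne0\quad\text{for all additive }u,u'\text{ with }\|u'\|<\alpha .$$

We then call $P$ *stable with angle $\alpha$*, and set $L=12/\alpha^2$. For binary data, this says that the generating polynomial has no zero with all its variables in the sector $|\arg\zeta|<\alpha$, as in [9]. The class allows hard constraints, hidden variables and long-range correlations.

**Proposition 1.** *The following laws are stable.*

- *Product laws, strongly Rayleigh laws, and monomer sets of weighted random matchings, with $\alpha=\pi/2$. Strongly Rayleigh laws include determinantal processes and random spanning trees.*
- *Ising models on any graph, with arbitrary fields and $\max_i\sum_j|J_{ij}|\le1-\delta$, with $\alpha=\delta^2/5$.*
- *Markov chains whose transition densities, relative to reference probability measures, lie in $[1/R,R]$, with $\alpha=1/(2R^3)$.*

*The angle is preserved by products, marginals, additive tilts, and independent channels applied to each coordinate. In particular, hidden Markov models over these chains are stable.*

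The algorithm needs only $\alpha$. It is not told which family, if any, contains $P$.

### 4.1 Continued Weights Learn the Conditional Denoiser

**Theorem 1 (Estimation without coverage).** *Suppose Assumption 1 holds. Let $\mathcal U$ be a $p$-dimensional space of additive functions. Let $\mathcal G$ be a finite set of $[0,1]$-valued functions, each depending on one coordinate. Put*
$$H=p\log(3n_1)+\log\frac{2k(|\mathcal G|+1)}{\delta}.$$
*If $n_1\ge Cd^{k-1}H$, then with probability at least $1-\delta$, for all $g\in\mathcal G$ and all $u\in\mathcal U$ with $\|u\|\le S$,*
$$\Big|\sum_l\omega_l(u)g(x^l)-\mathbb E_ug\Big|\le\underbrace{\frac{5}{\alpha\eta}\,\rho^{(1-\eta)k}}_{\text{continuation error}}+\underbrace{C\sqrt{\frac{(400d)^{k-1}H}{n_1}}}_{\text{statistical error}} .\tag{1}$$

Take $\mathcal U=\operatorname{span}\{z_1,\dots,z_d,|z|^2\}$ and $\mathcal G=\{z_1,\dots,z_d\}$. Then (1) controls every latent coordinate of the Version II denoiser, uniformly over linear rewards and inputs of bounded strength. The estimator does not use $A$, and the bound does not involve $D$.

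### 4.2 Provable Reward Improvement Beyond the Data

**Assumption 2 (Linear reward).** We have $f^*(z)=\langle\theta^*,z\rangle$ with $|\theta^*|_\infty\le1$. Either $f^*$ is known, or $\mathbb E zz^\top\succeq\lambda_{\min}I$ and $n_2\ge Cd\log d/\lambda_{\min}$.

**Theorem 2 (Generation at exponentially rare targets).** *Suppose Assumptions 1 and 2 hold and $A=I$. Let $\varepsilon\in(0,1)$, and let $a=\mu(\beta)$ with $\beta\in[0,B]$. Suppose $d\ge d_0(\alpha,B,\sigma,\varepsilon)$ and*
$$n_1\ge d^K,\qquad K=(2/\varepsilon)^{C/\alpha^2}\,e^{\pi B/2\alpha}\log(2+B).$$
*With suitable parameters, Version I uses $\operatorname{poly}(n_1,n_2)$ arithmetic operations. With probability at least $1-1/d$,*
$$\bar W(\hat P^a,P^a)\le\varepsilon,\qquad \bar W(\hat P^a,P_{\beta f^*})\le\varepsilon,\qquad \big|a-\mathbb E_{\hat P^a}f^*\big|\le\varepsilon d .$$
*The same holds if $\beta$ is given in place of $a$ and we set $\hat\beta=\beta$.*

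Clipping requires the latent coordinates. When they are unknown, we build the driving noise from the data. This noise is bounded in the latent basis, so clipping is unnecessary.

**Theorem 3 (Unknown subspace).** *Suppose Assumptions 1 and 2 hold, $A$ is unknown, and $a=\mu(\beta)$ with $\beta\in[0,B]$. For large $d$, each statement below holds with probability at least $1-1/d$.*

*(a) Suppose $\operatorname{Cov}(z)\succeq\lambda_{\min}I$. There are $K_0,N_0$ depending only on $(\alpha,\lambda_{\min},\varepsilon)$ with the following property. Let $n_1\ge d^K$, where $K=K_0e^{\pi B/2\alpha}\log(2+B)$. Run Version II with noise built from $N_0$ fresh unlabeled points per output. Then the output lies in the range of $A$, and*
$$W_2(\hat P^a,P^a)\le\varepsilon\sqrt d,\qquad |a-\mathbb E_{\hat P^a}f^*|\le\varepsilon d .$$

*(b) Suppose $f^*$ and $\beta$ are given, and fix $T,b>0$. With Gaussian noise and $n_1=\exp(e^{O(\sqrt{\log d})})=\exp(d^{o(1)})$ samples, Version II is within total variation $d^{-b}$ of $P_{\beta f^*}*\mathsf N(0,I_D/T)$.*

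*The running time is polynomial in $n_1,n_2$ and $D$.*

**Implications and Discussions.**

1). Lemma 1 gives $P(f^*\ge\mu(0)+cd)\le e^{-c^2d/2L}$. Any method that selects among training points therefore needs $e^{\Omega(d)}$ samples to gain $cd$. The same holds for nonnegative reweighting. Theorem 2 needs $d^{O(1)}$ samples whenever the target has bounded strength.

2). Bounded strength reaches far. By convexity, $B\mu(B)\ge\log\mathbb Ee^{Bf^*}$. Hence $P(f^*\ge a')\ge e^{-cd}$ implies $\mu(B)\ge a'-cd/B$.

3). Suppose $P$ is stable and uniform on an unknown feasible set $\mathcal F\subseteq\{0,1\}^d$. Take $\beta=B=1/\varepsilon$. The output has expected $\ell_1$ distance at most $\varepsilon d$ from $\mathcal F$. Its expected reward is at least $\max_{\mathcal F}f^*-2\varepsilon d$.

4). A pretrained sampler with total variation error $o(1/n_1)$ can supply the unlabeled data. For stable laws, steering is thus possible with an inverse-polynomially accurate pretrained model.

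### 4.3 Limits of Extrapolation

**Theorem 4 (Minimax lower bound).** *Let $\alpha=\pi/2\ell$ for an integer $\ell\ge1$. Fix $B,\gamma>0$, and put $\rho_B=\tanh(\pi B/4\alpha)$. Let $A=I$ and let $f^*=\sum_iz_i$ be known. For every large $d$ divisible by $4\ell$, there are two laws, stable with angle $\alpha$, that have the same target $a=\mu(B)$ and the following property. Every algorithm using at most $d^\gamma$ samples satisfies, for one of the two laws,*
$$\mathbb E\,\bar W(\hat P^a,P^a)\ge\tfrac13\rho_B^{\gamma+2}.$$
*The same lower bound holds for estimating $\mathbb E_{Bf^*}z$ in the norm $|\cdot|_1/d$.*

This yields two sharp statements. In both, $d\to\infty$ first, and $o(1)$ refers to $\gamma\to\infty$.

**The estimation rate.** Apply Theorem 1 with $p=1$, $S=B$, $k=\lceil\gamma\rceil$ and $\eta=1/(1+k\log(1/\rho_B))$. The minimax error for the tilted mean lies asymptotically between
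$$\tfrac13\rho_B^{\gamma+2}\qquad\text{and}\qquad\frac{14}{\alpha}\Big(1+(\gamma+1)\log\frac1{\rho_B}\Big)\rho_B^{\gamma}.$$
It therefore equals $\rho_B^{(1+o(1))\gamma}$.

**The reachable strength.** We have $\log(1/\rho_B)\le2/(e^{\pi B/2\alpha}-1)$. Generation error $\varepsilon<1/3$ thus requires
$$\gamma+2\ge\tfrac12\big(e^{\pi B/2\alpha}-1\big)\log\frac1{3\varepsilon}.$$
Together with Theorem 2, this shows that the largest strength reachable at fixed accuracy is
$$B^*=\Big(\frac{2\alpha}{\pi}+o(1)\Big)\log\gamma,\qquad \gamma=\frac{\log n}{\log d}.$$
For other angles, the lower bound applies with some angle in $[\alpha,2\alpha)$.

Weak dependence alone does not permit extrapolation.

**Theorem 5.** *Fix $B>0$, $\delta\in(0,1/2]$ and $f^*=\sum_iz_i$. There is $c>0$ such that, for large $d$, two laws $P,P'$ on $\{0,1\}^d$ satisfy*
$$\operatorname{TV}(P,P')\le e^{-cd},\qquad\bar W(P_{Bf^*},P'_{Bf^*})\ge c .$$
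*Under every additive tilt of either law, flipping one coordinate changes the conditional probability of any other, given the rest, by at most $\delta/d$.*

These laws satisfy Dobrushin's condition under all fields. Their denoisers are therefore Lipschitz with a dimension-free constant [17]. Yet generating their tilts to error $c/4$ takes $e^{\Omega(d)}$ samples.

## 5 Extension to General Rewards

Let $r:[0,1]^d\to[0,d]$ be any measurable reward that we can evaluate, such as a trained reward network. We need only that the path from $P$ to $P_{Br}$ avoids complex zeros.

**Theorem 6.** *Let $A=I$ and $\alpha\in(0,\pi/2]$. Suppose $\mathbb E_Pe^{\lambda r+u+\mathrm iu'}\ne0$ for all additive $u,u'$ and complex $\lambda$ with*
$$-\alpha\le\operatorname{Re}\lambda\le B+\alpha,\qquad|\operatorname{Im}\lambda|\le\alpha,\qquad\|u'\|<\alpha .$$
*For every $\varepsilon\in(0,1)$ there is $K=K(\alpha,B,\varepsilon)$ such that, for large $d$, a variant of Version I achieves $\bar W(\hat P,P_{Br})\le\varepsilon$ with probability at least $1-1/d$. It uses $d^K$ samples and polynomial time.*

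For example, take an Ising model with spins $s=2z-1$. Let $r=d/2+\sum_{i<j}R_{ij}s_is_j$, where $\max_i\sum_j|R_{ij}|\le1$. Suppose $\max_i\sum_j|J_{ij}+\beta R_{ij}|\le1-\delta$ for $\beta\in[0,B]$. The hypothesis then holds with $\alpha=\delta^2/40$, by the theorem of [18] quoted in Appendix A.3.

## 6 Conclusion

For stable data, reward-directed diffusion can reach exponentially rare targets from polynomially many samples. The zero-free region determines how far it can go.

Some limitations remain. The polynomial exponents are large, and Theorem 4 shows that their growth in $B$ is unavoidable. We have not determined their dependence on the generation accuracy, which lies between $\log(1/\varepsilon)$ and $\operatorname{poly}(1/\varepsilon)$ in known coordinates. Outputs are close to the feasible set but need not belong to it. Finally, Theorem 3(a) consumes a constant number of fresh data points per output.

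---

**Index of Appendices.**

- A. Preliminaries and Supporting Lemmas
- B. Omitted Proofs in Sections 4.1 and 4.2
- C. Omitted Proofs in Section 4.3
- D. Omitted Proof in Section 5

## A Preliminaries and Supporting Lemmas

### A.1 The Diffusion Process

Let $\Phi$ be bounded, let $Z\sim Q$, and put $V_t=t\Phi(Z)+W_t$ for an independent Brownian motion $W$. The posterior mean $m_Q(v,t)$ is the mean of $\Phi$ under the tilt of $Q$ by $\langle v,\Phi\rangle-t|\Phi|^2/2$. By the innovation theorem [19], there is a Brownian motion $W'$ with
$$dV_t=m_Q(V_t,t)\,dt+dW'_t .\tag{2}$$
For another law $Q'$, Girsanov's theorem and data processing give
$$\frac12\int_0^T\mathbb E|m_Q(V_t,t)-m_{Q'}(V_t,t)|^2dt\le\operatorname{KL}(Q\|Q').\tag{3}$$
For a random vector $X$, we write $\|X\|_*=(\mathbb E|X|^2/d)^{1/2}$.

### A.2 Consequences of Stability

**Lemma 1.** *Suppose Assumption 1 holds. Let $u,u',u''$ be additive, and let $g$ be a $[0,1]$-valued function of one coordinate.*

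*(a) If $\|u'\|\le\alpha-\Delta$ with $\Delta>0$, then $\big|\mathbb E[ge^{u+\mathrm iu'}]/\mathbb Ee^{u+\mathrm iu'}\big|\le3/\Delta$.*

*(b) $|\operatorname{Cov}_u(g,u')|\le L\|u'\|$ and $|\operatorname{Cov}_u(u',u'')|\le L\|u'\|_2\|u''\|_2$.*

*(c) $\log\mathbb E_ue^{u'-\mathbb E_uu'}\le L\|u'\|_2^2/2$. For every law $Q$,*
$$|\mathbb E_Qu'-\mathbb E_uu'|\le\|u'\|_2\sqrt{2L\operatorname{KL}(Q\|P_u)} .$$

*Proof.* (a) Call the ratio $F$, and let $|\zeta|\le\Delta/2$. The factor $1+\zeta(g-\frac12)$ is the exponential of a bounded complex function of one coordinate. The imaginary part of that function has oscillation at most $2\arcsin(\Delta/4)<\Delta$. Stability gives $1+\zeta(F-\frac12)\ne0$ for all such $\zeta$. Hence $|F-\frac12|<2/\Delta$, and $|F|\le3/\Delta$.

(b) By (a), the function $\lambda\mapsto\mathbb E[ge^{u+\lambda u'}]/\mathbb Ee^{u+\lambda u'}$ is bounded by $6/\alpha$ for $|\lambda|\le\alpha/(2\|u'\|)$. Cauchy's estimate at $0$ gives the first claim.

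For the second, omit constant components and consider the matrix with entries
$$\operatorname{Cov}_u(u_i',u_j'')/(\operatorname{osc}u_i'\operatorname{osc}u_j'').$$
Applying the first claim with suitable signs bounds its absolute row and column sums by $L$. Its operator norm is therefore at most $L$.

(c) By (b), the second derivative of $s\mapsto\log\mathbb E_ue^{su'}$ is at most $L\|u'\|_2^2$ for all real $s$. Integrate twice. The last claim follows from the Donsker–Varadhan inequality. ∎

### A.3 Proof of Proposition 1

Closure under products, marginals and tilts follows from the definition. For a channel $z_i\mapsto\tilde z_i$, consider $\mathbb E[e^{(u_i+\mathrm iu_i')(\tilde z_i)}\mid z_i]$. Its argument lies in $[\inf u_i',\sup u_i']$, because the corresponding sector is convex. Its modulus is bounded above and away from zero. It is therefore another admissible factor. Product laws are images of a point mass under such channels.

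A homogeneous strongly Rayleigh law has a generating polynomial that does not vanish when all variables lie in the open upper half-plane. By homogeneity, the same holds for the right half-plane. Every strongly Rayleigh law is a marginal of a homogeneous one [20]. The monomer polynomial does not vanish on the right half-plane by [21].

Theorem 1.1 of [18] states that $\sum_{s\in\{\pm1\}^d}\exp(\sum_{i<j}J_{ij}s_is_j+\sum_ib_is_i)\ne0$ if $0<\delta<1$ and, for every $i$,
$$\sum_j|\operatorname{Re}J_{ij}|\le1-\delta,\qquad\sum_j|\operatorname{Im}J_{ij}|\le\delta^2/10,\qquad|\operatorname{Im}b_i|\le\delta^2/10 .$$
This gives the Ising claim.

For Markov chains, put $\Theta=1/R$ and $G_i(z_i)=\mathbb E[\exp\sum_{j\ge i}(u_j+\mathrm iu_j')\mid z_i]$. We show by backward induction that $G_i$ takes nonzero values in a sector of opening $\Theta$. This holds for $i=d$.

Rotate so that $|\arg G_{i+1}|\le\Theta/2$. Let $p$ be the transition density and $\nu$ its reference measure. The function $G(z_i)=\mathbb E[G_{i+1}\mid z_i]$ has positive real part. Moreover, $\tan\arg G(z_i)$ is the average of $\tan\arg G_{i+1}$ under the law proportional to $p(z_i,\cdot)\operatorname{Re}G_{i+1}\,\nu$. These laws all dominate $R^{-2}$ times one fixed law. Thus
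$$\operatorname{osc}\arg G\le(1-R^{-2})\,2\tan(\Theta/2)\le(1-R^{-2})\Theta(1+\Theta^2/2)\le\Theta-\alpha .$$
Multiplying by $e^{u_i+\mathrm iu_i'}$ completes the induction. Hence $\mathbb EG_1\ne0$. ∎

## B Omitted Proofs in Sections 4.1 and 4.2

### B.1 Proof of Theorem 1

Let $F(\lambda)=\mathbb E[ge^{\lambda u}]/\mathbb Ee^{\lambda u}$. Let $\hat F$ be the same ratio under the empirical expectation $\hat{\mathbb E}$. The estimator is $\operatorname{Ext}[\hat F]$ and the target is $F(1)$.

**Continuation error.** Put $G(w)=\frac{1-\rho^2}{1-w^2}F(\psi(w))=\sum_jc_jw^j$. By stability, $G$ is holomorphic on the unit disc. Also $G(\rho)=F(1)$.

Let $\vartheta=\arg\frac{1+w}{1-w}$. Then $|\operatorname{Im}\psi(w)|\,\|u\|\le2\alpha|\vartheta|/\pi$. Lemma 1(a) applies with
$$\Delta=\frac{2\alpha}\pi\Big(\frac\pi2-|\vartheta|\Big)\ge\frac{2\alpha}{\pi}\cos\vartheta=\frac{2\alpha}{\pi}\cdot\frac{1-|w|^2}{|1-w^2|}.$$
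On the circle $|w|=R:=\rho^\eta$, this gives
$$|G(w)|\le\frac{3\pi}{2\alpha}\cdot\frac{1-\rho^2}{1-\rho^{2\eta}}\le\frac5{\alpha\eta},$$
where we used $1-s^\eta\ge\eta(1-s)$.

The Poisson kernel $\mathcal P_\tau$ is a probability density on the unit circle, with $j$-th Fourier coefficient $\tau^{|j|}$. Since $R\tau=\rho$,
$$\tau^k\int G(Rw)w^{-k}\mathcal P_\tau(w)=\sum_{j\ge k}c_j\rho^j+\sum_{j<k}\tau^{2(k-j)}c_j\rho^j=F(1)-\operatorname{Ext}[F].$$
Therefore $|F(1)-\operatorname{Ext}[F]|\le5\tau^k/(\alpha\eta)$.

**Statistical error.** Put $U=(u-\mathbb Eu)/(S\sqrt{Ld})$. Then $|U|\le\sqrt d$, and Lemma 1(c) gives $\mathbb Ee^{sU}\le e^{s^2/2}$. Define
$$\Delta_n=\sup\Big\{\big|(\hat{\mathbb E}-\mathbb E)[gU^j/j!]\big|:\ j<k,\ g\in\mathcal G\cup\{1\},\ u\in\mathcal U,\ \|u\|\le S\Big\}.$$
Each variable $gU^j/j!$ is bounded by $d^{(k-1)/2}$ and has second moment at most $\mathbb Ee^{2|U|}\le2e^2$. It is also $d^{(k-1)/2}$-Lipschitz in $u/S$ for the norm $\|\cdot\|$.

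Modulo constants, the unit ball of $\mathcal U$ has a $1/n_1$-net of size at most $(3n_1)^p$. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$\Delta_n\le C\Big(\sqrt{H/n_1}+d^{(k-1)/2}H/n_1\Big)\le C'\sqrt{H/n_1}\le1/8 .$$

Write $\zeta=\lambda S\sqrt{Ld}$, and define
$$\tilde F(\lambda)=\frac{\mathbb E[ge^{\zeta U}]+\sum_{j<k}\zeta^j(\hat{\mathbb E}-\mathbb E)[gU^j/j!]}{\mathbb Ee^{\zeta U}+\sum_{j<k}\zeta^j(\hat{\mathbb E}-\mathbb E)[U^j/j!]} .$$
The functions $\tilde F$ and $\hat F$ share their first $k$ Taylor coefficients. Hence $\operatorname{Ext}[\tilde F]=\operatorname{Ext}[\hat F]$.

For $|\zeta|\le1/4$, we have $|\mathbb Ee^{\zeta U}-1|\le|\zeta|^2\mathbb Ee^{|U|}\le1/4$ and $|\mathbb E[ge^{\zeta U}]|\le2$. Both sums in $\tilde F$ have modulus at most $4\Delta_n/3$. Thus $\tilde F$ is holomorphic there, and $|\tilde F-F|\le C\Delta_n$.

If $|w|\le1/(20\sqrt d)$, then $\lambda=\psi(w)$ satisfies
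$$|\zeta|=\frac{4\sqrt{12d}}\pi|\operatorname{artanh}w|\le1/4.$$
Cauchy's estimates on this disc give
$$|\operatorname{Ext}[\tilde F-F]|\le C\Delta_n\sum_{j<k}(20\sqrt d)^j\le C'\Delta_n(20\sqrt d)^{k-1}.\qquad∎$$

**Choice of parameters.** Suppose $p,|\mathcal G|\le(q+2)d$ and $\xi\in(0,1)$. Take
$$\eta=\tfrac12,\qquad k=\Big\lceil2e^{\pi S/2\alpha}\log\frac{20}{\alpha\xi}\Big\rceil,\qquad n_1\ge d^{3k}.\tag{4}$$
Since $\log(1/\rho)\ge e^{-\pi S/2\alpha}$, the continuation error is at most $\xi/2$. For $d\ge400$ and $\delta=1/(3d)$, the squared statistical error is at most $Cqk\,d^{-k-1}\log d$. Also $kd^{-k}\le e^{-k}\le\xi^2$. So for $d\ge d_0(q)$, the error in (1) is at most $\xi$ with probability at least $1-1/(3d)$.

### B.2 From Targets to Tilts

**Lemma 2.** *If $a=\mu(\beta)$ with $\beta\in[0,B]$ and $d\ge d_0(\alpha)$, then*
$$\operatorname{KL}(P^a\|P_{\beta f^*})\le B^2+2\sigma^{-2}d^{4/5}\log d .$$

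*Proof.* Work under $P_{\beta f^*}$. The variable $X=f^*-a$ has mean zero and variance $s^2\le Ld$. The density of $P^a$ is proportional to $\chi=\exp(-(X+\beta\sigma^2)^2/2\sigma^2)\le1$. Therefore
$$\operatorname{KL}(P^a\|P_{\beta f^*})\le-\log\mathbb E\chi\le B^2-\log\mathbb Ee^{-X^2/\sigma^2}.$$

The function $\log\mathbb Ee^{\zeta X}$ is holomorphic for $|\zeta|<\alpha$. By Lemma 1(a), its derivative is $O_\alpha(d)$ for $|\zeta|\le\alpha/2$. Hence
$$\mathbb Ee^{\mathrm itX}=\exp\big(-s^2t^2/2+O_\alpha(d|t|^3)\big)\qquad(|t|\le\alpha/4).$$
For large $d$ and $|t|\le d^{-7/20}$, the real part is at least $\frac12e^{-s^2t^2/2}$. Averaging over $t\sim\mathsf N(0,d^{-4/5})$ gives
$$\mathbb Ee^{-X^2/(2d^{4/5})}\ge\tfrac12(1+Ld^{1/5})^{-1/2}-2e^{-d^{1/10}/2}\ge1/d .$$
Jensen's inequality, with the power $2d^{4/5}/\sigma^2$, finishes the proof. ∎

**Lemma 3.** *Fix $\xi>0$. Suppose the error in (1) is at most $\xi$ for $g=z_1,\dots,z_d$ and all linear $u$ of strength at most $B+1$. For large $d$, with probability at least $1-1/(3d)$ over the labeled data, $\hat u=\hat\beta\hat f$ satisfies $\|\hat u\|\le B+1$ and*
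$$\operatorname{KL}(Q\|P_{\hat u})\le6L(1+B)\xi d\qquad\text{for }Q\in\{P^a,P_{\beta f^*}\}.$$

*Proof.* Minimum-norm least squares in $x$ agrees with least squares in $z$. Since $|z|^2\le d$, the matrix Chernoff bound shows that the latent Gram matrix is at least $n_2\lambda_{\min}I/2$, except with probability $de^{-n_2\lambda_{\min}/8d}$. Given such a design, each coordinate of $\hat\theta-\theta^*$ is centered Gaussian with variance at most $2/(n_2\lambda_{\min})$.

With the stated probability, we therefore have $|\hat\theta-\theta^*|_\infty\le d^{-1/2}$. This gives $\sup|\hat f-f^*|\le\sqrt d$, $\|\hat f\|\le2$ and $\|B\hat f\|\le B+1$.

Put $\tilde\mu(b)=\mathbb E_{b\hat f}\hat f$. Lemma 1(b) gives $|\tilde\mu'|\le4Ld$. Interpolating between the tilts $\beta f^*$ and $\beta\hat f$, it also gives $|\tilde\mu(\beta)-a|\le(1+2LB)\sqrt d$. Step 2 estimates $\tilde\mu$ within $2\xi d$. Hence
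$$|\tilde\mu(\hat\beta)-a|\le(4+4L)\xi d+o(d)\le5L\xi d+o(d).$$
This also holds if we set $\hat\beta=\beta$.

Let $u=\beta f^*$. Bounding the divergence by its symmetrization,
$$\operatorname{KL}(P_u\|P_{\hat u})\le(\mathbb E_u-\mathbb E_{\hat u})\big[(\beta-\hat\beta)\hat f+\beta(f^*-\hat f)\big]\le5LB\xi d+o(d).$$
Finally,
$$\operatorname{KL}(P^a\|P_{\hat u})=\operatorname{KL}(P^a\|P_u)+\operatorname{KL}(P_u\|P_{\hat u})+(\mathbb E_{P^a}-\mathbb E_u)[u-\hat u].$$
The first and last terms are $o(d)$ by Lemmas 2 and 1(c). ∎

### B.3 Proof of Theorem 2

Set
$$q=\lceil8/\varepsilon\rceil,\qquad T=32\log(16q/\varepsilon),\qquad\Lambda=2L,$$
$$\kappa=e^{-4\Lambda T},\qquad M=(1+\sqrt{8\Lambda})T,\qquad h=T/\lceil T/\kappa\rceil .$$
In Version I, $|\Phi|^2=d$, so denoisers do not depend on $t$.

**Lemma 4.** *Let $Q'$ be stable with angle $\alpha$, and let $m=m_{Q'}$. Suppose $|\hat m(v)-m(v)|_\infty\le\kappa$ whenever $|v|_\infty\le M$. If $\operatorname{KL}(Q\|Q')\le\kappa d$, then the output law $\hat P$ of Step 4 satisfies $\bar W(\hat P,Q)\le\varepsilon$.*

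*Proof.* The Jacobian of $m$ is a tilted covariance of $\Phi$. Since $\|\langle v,\Phi\rangle\|_2^2\le2|v|^2$, Lemma 1(b) shows that $m$ is $\Lambda$-Lipschitz.

Construct $V$ from $Z\sim Q$, and drive $\hat V$ by the Brownian motion $W'$ in (2). Let $s$ be a grid time and $t\in[s,s+h]$. Since clipping is a contraction,
$$\|\hat m(\operatorname{clip}\hat V_s)-m(V_t)\|_*\le\sqrt q\,\kappa+\Lambda\big(\|\hat V_s-V_s\|_*+\|\operatorname{clip}V_s-V_s\|_*+\|V_s-V_t\|_*\big).$$
From $V_t=t\Phi(Z)+W_t$ and the Gaussian tail bound,
$$\|V_s-V_t\|_*\le2\sqrt{q\kappa},\qquad\|\operatorname{clip}V_s-V_s\|_*^2\le2qTe^{-(M-T)^2/2T}=2qT\kappa .$$
By (3), $\int_0^T\|m(V_t)-m_Q(V_t)\|_*dt\le\sqrt{2T\kappa}$. The discrete Grönwall inequality now gives
$$\|\hat V_T-V_T\|_*\le e^{\Lambda T}\cdot6\Lambda T^{3/2}\sqrt{q\kappa}\le6\sqrt q\,e^{-T/2}\le\sqrt\varepsilon/2 .$$

The decoder finds the bin of $Z_i$ if all entries in block $i$ of both $W_T$ and $\hat V_T-V_T$ have modulus below $T/4$. Hence
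$$\bar W(\hat P,Q)\le\frac1q+2qe^{-T/32}+\frac{16}{T^2}\|\hat V_T-V_T\|_*^2\le\varepsilon .\qquad∎$$

To prove the theorem, let $\mathcal G$ consist of the coordinates and the bin indicators, and let $\mathcal U=\operatorname{span}\mathcal G$. Use (4) with
$$S=B+1+2M,\qquad\xi=\frac\kappa{6L(1+B)} .$$
For $|v|_\infty\le M$, the function $\hat u+\langle v,\Phi\rangle$ belongs to $\mathcal U$ and has strength at most $S$. Theorem 1 and Lemma 3 verify the hypotheses of Lemma 4, with $Q'=P_{\hat u}$ and either $Q=P^a$ or $Q=P_{\beta f^*}$. This proves both Wasserstein bounds. The reward bound follows because $f^*$ is $1$-Lipschitz in $\ell_1$.

Finally, $M\le C\alpha^{-1}\log(2/\varepsilon)$ and $\log(1/\kappa)\le C\alpha^{-2}\log(2/\varepsilon)$. Thus $3k\le K$. The number of grid points and steps is independent of $d$, which gives the running time. ∎

### B.4 Proof of Theorem 3

Use $\mathcal U=\operatorname{span}\{z_1,\dots,z_d,|z|^2\}$ and $\mathcal G=\{z_1,\dots,z_d\}$. By Lemma 1(b), the latent denoiser of any additive tilt satisfies
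$$|m(v,t)-m(v',t')|\le L\big(|v-v'|+\sqrt d\,|t-t'|\big).\tag{5}$$

**Lemma 5 (Bounded noise from data).** *Suppose $\Sigma=\operatorname{Cov}(z)\succeq\lambda_{\min}I$, and fix $h>0$. There are an even integer $N$, a polynomial $\varphi$ and a number $M_0$, depending only on $(\alpha,\lambda_{\min},h)$, with the following property. Let $\hat\Sigma$ be the empirical covariance of $n_1\ge d^5$ samples, and let $\tilde z^1,\dots,\tilde z^N$ be fresh samples. For large $d$, with probability at least $1-1/(3d)$ over $\hat\Sigma$, the vector*
$$g=\varphi(\hat\Sigma)s_N,\qquad s_N=N^{-1/2}\sum_{j\le N}(-1)^j\tilde z^j,$$
*satisfies $|g|_\infty\le M_0$ and $W_2(g,\mathsf N(0,I_d))\le h\sqrt d$.*

The same formula applied to the observed points $x$ produces $Ag$. It does not require knowledge of $A$.

*Proof.* We use the martingale embedding of [22]. Run the process of Appendix A.1 with $Q=P$ and $\Phi=z$. Its posterior mean $b_t$ satisfies $db_t=\Gamma_t\,dW_t'$, where $\Gamma_t$ is the posterior covariance [19]. Lemma 1(b) gives $0\preceq\Gamma_t\preceq LI$. Comparison with the estimator $V_t/t$ gives $\mathbb E|z-b_t|^2\le d/t$.

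Take $N$ independent copies, and put $\bar\Gamma_t=N^{-1}\sum_j(\Gamma_t^j)^2$. On an enlarged space, there is a Brownian motion $\tilde W$ such that
$$N^{-1/2}\sum_j(-1)^jb_t^j=\int_0^t\bar\Gamma_s^{1/2}d\tilde W_s .$$
Compare this with $\int_0^t(\mathbb E\bar\Gamma_s)^{1/2}d\tilde W_s$, which has law $\mathsf N(0,\operatorname{Cov}b_t)$. The Powers–Størmer inequality states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_{\rm tr}$ for positive semidefinite $X,Y$. The mean squared difference is therefore at most
$$\int_0^t\sqrt d\;\mathbb E\|\bar\Gamma_s-\mathbb E\bar\Gamma_s\|_F\,ds\le tL^2d/\sqrt N .$$
Also, $\Sigma-\operatorname{Cov}b_t$ is positive semidefinite with trace at most $d/t$. Consequently,
$$W_2(s_N,\mathsf N(0,\Sigma))\le\sqrt d\,\big(2t^{-1/2}+L\sqrt t\,N^{-1/4}\big).\tag{6}$$

Choose $\varphi$ with $|\varphi(s)\sqrt s-1|\le h/3$ on $[\lambda_{\min},L]$. Lemma 1(b) gives $\|\Sigma\|_{\infty\to\infty}\le L$. Hoeffding's inequality gives $\|\hat\Sigma-\Sigma\|_{\infty\to\infty}\le1/d$ with the stated probability. Thus $\varphi(\hat\Sigma)$ has $\ell_\infty$ and $\ell_2$ operator norms bounded by a constant $C_\varphi$. We may take $M_0=C_\varphi\sqrt N$. Moreover,
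$$W_2(g,\mathsf N(0,I))\le C_\varphi W_2(s_N,\mathsf N(0,\Sigma))+(h/3+o(1))\sqrt d .$$
Choose $t$ large in (6), and then choose $N$ large. ∎

**Proof of (a).** Use independent copies of the noise in Lemma 5. All iterates lie in the range of $A$, so we work in latent coordinates. Let $T=4/\varepsilon^2$, and let $h\le1$ divide $T$. Set
$$M=2T+TM_0/\sqrt h,\qquad S=B+1+M+T,\qquad\xi=\frac h{6L(1+B)},$$
and use (4). Then $|\hat m|_\infty\le2$ on $\{|v|_\infty\le M\}$. By induction, every iterate stays in this box.

Let $Q\in\{P^a,P_{\beta f^*}\}$. Couple each noise vector optimally with the corresponding normalized increment of $W'$ in (2). The noise errors sum to at most $T\sqrt h$ in $\|\cdot\|_*$. Lemma 3, (3), (5) and Grönwall's inequality give
$$\|\hat V_T-V_T\|_*\le e^{LT}\big(T(h+3L\sqrt h+\sqrt h)+\sqrt{2Th}\big).$$
Choose $h=h(\alpha,\varepsilon)$ so that this is at most $\varepsilon T/2$. Since $\|V_T/T-Z\|_*=\varepsilon/2$, we obtain $W_2(\hat P^a,Q)\le\varepsilon\sqrt d$. The reward bound follows from $|\theta^*|\le\sqrt d$. Take $N_0=NT/h$. Formula (4) gives the stated $K$.

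**Proof of (b).** Let $M=T+\sqrt{2T\log(8d^{1+b})}$ and $\mathcal K=\{v:|A^\top v|_\infty\le M\}$. The true process for $Q=P_{\beta f^*}$ leaves $\mathcal K$ by time $T$ with probability at most $d^{-b}/4$.

Use (4) with $S=B+M+T$ and $\xi=d^{-2b-2}$, and set $h=T/\lceil T/\xi\rceil$. Then $k=e^{O(\sqrt{\log d})}$, which gives the sample size.

Let $\tilde V$ be the interpolated Euler process that uses $\hat m$ on $\mathcal K$ and the exact denoiser elsewhere. Girsanov's theorem and (5) bound the divergence between the path laws by
$$\operatorname{KL}(V\|\tilde V)\le CTd(\xi^2+L^2h).$$
By Pinsker's inequality, these laws are within total variation $d^{-b}/4$ for large $d$. So $\tilde V$ leaves $\mathcal K$ with probability at most $d^{-b}/2$. Unless it does, it agrees with $\hat V$ driven by the same noise. Finally, $V_T/T$ has the required law. ∎

## C Omitted Proofs in Section 4.3

### C.1 Proof of Theorem 4

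Put $k=\lfloor\gamma\rfloor+2$ and $m=d/4\ell$. In this proof, constants may depend on $k,\ell,B$.

**A stable family.** Given $p_1,\dots,p_m\in[0,1]$, let $N$ be a sum of independent $\operatorname{Bernoulli}(p_j)$ variables. Draw a vector uniformly from those in $\{0,1\}^{2m}$ with $2N$ ones. Its generating polynomial is symmetric and multi-affine. On the diagonal it equals $\prod_j(1-p_j+p_j\zeta^2)$, which does not vanish for $\operatorname{Re}\zeta>0$.

The Grace–Walsh–Szegő theorem (see [20]) states that any value of a symmetric multi-affine polynomial at points of an open half-plane is also attained on the diagonal of that half-plane. The law is therefore stable with angle $\pi/2$.

Now copy each coordinate $\ell$ times. The resulting law $Q^p$ on $\{0,1\}^{d/2}$ is stable with angle $\pi/2\ell$. Under the tilt by $B\sum_iz_i$, its expected fraction of ones is
$$\frac1m\sum_jF(p_j),\qquad F(p)=\frac{Ep}{1-p+Ep},\qquad E=e^{2\ell B}.$$

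**Moment matching.** For $c>1$, Chebyshev's formula [23] gives the best uniform error in approximating $1/(c-x)$ on $[-1,1]$ by polynomials of degree at most $k$. It equals $(c-\sqrt{c^2-1})^k/(c^2-1)$.

Put $p=(1-x)/2$ and $c=(E+1)/(E-1)$. Then
$$F(p)=\frac E{E-1}-\frac{c^2-1}{2}\cdot\frac1{c-x},\qquad c-\sqrt{c^2-1}=\tanh\frac{\ell B}2=\rho_B .$$
The best error for $F$ is therefore $\rho_B^k/2$. By duality, there are finitely supported laws $\nu^\pm$ on $[0,1]$ that share their first $k$ moments and satisfy
$$\int F\,d\nu^+-\int F\,d\nu^-=\rho_B^k .$$

We turn these laws into lists $p^\pm$ of length $m$. Fix distinct $s_1,\dots,s_k\in(1/3,2/3)$. Put $\lfloor m/4k\rfloor$ copies of each $s_j$ in both lists. Fill the remaining places in the proportions of $\nu^\pm$, with rounding errors $O(1)$. The first $k$ power sums of the lists then differ by $O(1)$.

The map $(s_j)\mapsto(\sum_js_j^r)_{1\le r\le k}$ has an invertible Jacobian, by the Vandermonde determinant. By the inverse function theorem, moving each $s_j$ by $O(1/m)$ in the first list makes the power sums exactly equal. We still have
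$$\frac1m\sum_j\big(F(p_j^+)-F(p_j^-)\big)=\tfrac34\rho_B^k+o(1).\tag{7}$$

**Indistinguishability.** Let $N^\pm$ be the two counts, and let $G_\pm(\zeta)=\log\mathbb Ee^{\zeta N^\pm}$. These functions are holomorphic and $O(m)$ for $|\zeta|\le1/2$. The $r$-th Bernoulli cumulant is a polynomial of degree $r$ in $p$. So the first $k$ cumulants agree, and the Schwarz lemma gives
$$|G_+(\zeta)-G_-(\zeta)|\le Cm|\zeta|^{k+1}.\tag{8}$$
A constant fraction of each list lies in $(1/3,2/3)$. For real $|b|\le1/4$ and $|t|\le\pi$, this implies
$$G_\pm''(b)\ge c_1m,\qquad|\mathbb Ee^{(b+\mathrm it)N^\pm}|\le e^{G_\pm(b)-c_1mt^2}\tag{9}$$
for some $c_1>0$.

Let $s$ be an integer within $\sqrt m\log m$ of the common mean. By (9), there is $b=O(\log m/\sqrt m)$ with $G_-'(b)=s$. Fourier inversion gives
$$\Pr(N^\pm=s)=\frac1{2\pi}\int_{-\pi}^\pi e^{-s(b+\mathrm it)}\,\mathbb Ee^{(b+\mathrm it)N^\pm}\,dt .$$
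Use (8) for $|t|\le\log m/\sqrt m$ and (9) elsewhere. With $\delta_m=m^{-(k-1)/2}(\log m)^{k+1}\to0$, we obtain
$$|\Pr(N^+=s)-\Pr(N^-=s)|\le Ce^{G_-(b)-sb}\,\delta_m/\sqrt m .$$

The $b$-tilt of $N^-$ is a sum of independent Bernoulli variables with integer mean $s$. By Darroch's theorem [24], $s$ is a mode. Chebyshev's inequality then shows that its tilted probability is at least $c_2/\sqrt m$. Hence $\Pr(N^-=s)\ge c_2e^{G_-(b)-sb}/\sqrt m$, and
$$\Pr(N^+=s)/\Pr(N^-=s)=1+O(\delta_m).$$
By Hoeffding's inequality, the remaining values of $s$ have total probability at most $2e^{-2\log^2m}$ under either law. The squared Hellinger distance between the counts is thus $O(\delta_m^2)$.

**Conclusion.** Define
$$P=Q^{p^+}\otimes Q^{p^-},\qquad P'=Q^{p^-}\otimes Q^{p^+}.$$
Both laws are stable with angle $\alpha$. The reward has the same law under both, so they share the target $a=\mu(B)$. Since $k-1>\gamma$, we have $d^\gamma\delta_m^2\to0$. The laws of $d^\gamma$ samples, with or without labels, are therefore within total variation $o(1)$.

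Let $\phi(z)=d^{-1}(\sum_{i\le d/2}z_i-\sum_{i>d/2}z_i)$. By (7), its means under $P_{Bf^*}$ and $P'_{Bf^*}$ differ by $\frac34\rho_B^k+o(1)$. By Lemmas 2 and 1(c), the same holds for the two conditional laws.

The function $\phi$ is linear and $1$-Lipschitz for $|\cdot|_1/d$. For either task, Le Cam's two-point argument gives risk at least $\frac38\rho_B^k-o(1)$. For large $d$, this is at least $\frac13\rho_B^{\gamma+2}$. ∎

### C.2 Proof of Theorem 5

Let $p_B=e^B/(1+e^B)$, $s_0=(\frac12+p_B)/2$ and $\phi(s)=\delta(s-s_0)_+^2$. Write $\bar z=\sum_iz_i/d$. Let $P$ be uniform and $P'\propto e^{d\phi(\bar z)}P$.

The derivative $\phi'$ is $2\delta$-Lipschitz. Flipping one coordinate thus changes the conditional log-odds of another by at most $2\delta/d$, under any additive tilt. This proves the dependence claim.

Hoeffding's inequality gives $P(\bar z=s)\le e^{-2d(s-1/2)^2}$. Therefore
$$\operatorname{TV}(P,P')\le\mathbb E_P[e^{d\phi(\bar z)}-1]\le(d+1)e^{-d(s_0-1/2)^2}.$$

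Under $P_{Bf^*}$, the mean of $\bar z$ is $p_B$. Under $P'_{Bf^*}$, Stirling's formula shows that $\bar z$ concentrates at the maximizer of
$$\phi(s)-\operatorname{KL}(\operatorname{Ber}(s)\|\operatorname{Ber}(p_B)).$$
This function is strictly concave and has positive derivative at $p_B$. Its maximizer exceeds $p_B$, which gives the separation in $\bar W$. ∎

## D Omitted Proof in Section 5

The law $P_{Br}$ is stable with angle $\alpha$. By Lemma 4 with $Q=Q'=P_{Br}$, it suffices to estimate its denoiser within $\kappa$ on $\{|v|_\infty\le M\}$.

Put $U=Br+\langle v,\Phi\rangle$. For a bin indicator $g$, let $F(\lambda)=\mathbb E[ge^{\lambda U}]/\mathbb Ee^{\lambda U}$. We need $F(1)$. Following [8], set
$$b=\frac{\alpha}{4(1+B+2M)},\qquad s=1-\tfrac12e^{-1/b},\qquad\psi(w)=-b\log(1-sw),\qquad\rho=\frac{1-e^{-1/b}}s .$$
Then $\rho<1$, $\psi(0)=0$ and $\psi(\rho)=1$. On the unit disc, $-b\le\operatorname{Re}\psi\le1+b$ and $|\operatorname{Im}\psi|\le2b$.

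Thus $B\psi(w)$ lies in the rectangle of the hypothesis, and $\operatorname{Im}\psi(w)\langle v,\Phi\rangle$ has strength at most $\alpha/2$. The argument of Lemma 1(a) gives $|F\circ\psi|\le6/\alpha$. The first $k$ terms of the Taylor series of $F\circ\psi$, evaluated at $\rho$, therefore approximate $F(1)$ within $6\rho^k/(\alpha(1-\rho))$. Choose $k=k(\alpha,B,\varepsilon)$ to make this at most $\kappa/2$. Use this truncation in place of $\operatorname{Ext}$.

It remains to bound the sampling error. For $j<k$, the $j$-th Taylor coefficient of $F$ is $d^j$ times a fixed polynomial in the bounded quantities $\mathbb E[g(U/d)^{j'}]$ and $\mathbb E[(U/d)^{j'}]$, with $j'\le j$. The same polynomial gives the empirical coefficient.

Expand these quantities as combinations of expectations of monomials in $r/d$ and the entries of $\Phi$. The monomials take values in $[0,1]$, and there are at most $(qd+2)^k$ of them. The coefficients of each combination have absolute sum at most $(B+qM)^k$.

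By Hoeffding's inequality and a union bound, with probability at least $1-1/d$, the empirical truncation differs from the population truncation by at most
$$C(\alpha,B,\varepsilon)\,d^k\sqrt{\log d/n_1},$$
uniformly in $v$ and $g$. For $n_1=d^{2k+1}$ and large $d$, this is at most $\kappa/2$. ∎
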